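# On the estimation of cross-information quantities when the preliminary estimator is too good

Claude

*Autonomous unpublished manuscript*

**Abstract:** The line-search estimator of cross-information quantities proposed by Cassart, Hallin and Paindaveine [3] starts from a preliminary estimator at which the rank statistic must stay away from zero. This requirement fails whenever the preliminary estimator is asymptotically equivalent to the R-estimator, as happens with least squares and normal scores under Gaussian errors. We determine how close the two estimators may be. The setting is linear regression with a fixed number of bounded regressors, an error density whose logarithm has a Lipschitz derivative, and a class of absolutely continuous monotone scores that contains the Wilcoxon, normal and log-rank scores. We show that the rank statistic is linear around the R-estimator, with small *relative* error, at all distances from $n^{-1/2}$ down to a large multiple of $n^{-2}$. The cross-information estimator is therefore consistent for every root-$n$ consistent preliminary estimator whose distance to the R-estimator is of larger order than $n^{-2}$. The order $n^{-2}$ cannot be improved. Least squares satisfies the condition as soon as the errors have finite variance.

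*AMS subject classifications:* Primary 62G05; secondary 62G20, 62J05.

*Keywords and phrases:* R-estimation, cross-information, asymptotic linearity, spacings, anti-concentration.

## 1. Introduction

### 1.1. Asymptotic linearity and its resolution

Rank-based estimation in linear models rests on the asymptotic linearity theorems of Jurečková [9] and Koul [13]. Over a neighbourhood of radius $O(n^{-1/2})$ of the true parameter, a rank statistic $\mathbf S^{(n)}(\boldsymbol\vartheta)$ computed from residuals differs from an affine function of $\boldsymbol\vartheta$ by $o_{\rm P}(1)$.

The statistic itself is a step function, which changes only when two residuals exchange ranks. The affine description must therefore break down at small enough distances. The classical theorems do not say where, because an $o_{\rm P}(1)$ error hides everything that happens at distances $o(n^{-1/2})$.

### 1.2. Cross-information quantities and one-step R-estimation

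The slope of the affine function is governed by the cross-information quantity

$$\mathcal J(g):=\int_0^1 g(G^{-1}(u))\,{\rm d}\varphi(u), \tag{1.1}$$

where $\varphi$ is the score function, $g$ the error density and $G$ its distribution function. Integration by parts gives the familiar form $\int\varphi\varphi_g$, with $\varphi_g=-(g'/g)\circ G^{-1}$. An estimator of $\mathcal J(g)$ is needed for standard errors and for one-step R-estimation.

Cassart, Hallin and Paindaveine [3], extending Hallin, Oja and Paindaveine [7], proposed one that has no tuning constant. One starts at a root-$n$ consistent estimator $\hat{\boldsymbol\vartheta}$, moves in the direction indicated by $\mathbf S^{(n)}(\hat{\boldsymbol\vartheta})$ until the statistic points backwards, and reads off the slope from the length of the step.

### 1.3. Preliminary estimators that are too good

Assumption (B) of [3] requires $\|\mathbf S^{(n)}(\hat{\boldsymbol\vartheta})\|$ to be bounded away from zero in probability. This makes the step long enough for classical linearity to apply. A condition of the same type is used by Hallin and Mehta [6].

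The assumption fails in a very natural situation. If $\hat{\boldsymbol\vartheta}$ is asymptotically equivalent to the R-estimator $\tilde{\boldsymbol\vartheta}$, then $\mathbf S^{(n)}(\hat{\boldsymbol\vartheta})=o_{\rm P}(1)$. This is the case for least squares, normal scores and Gaussian errors. Does the method then break down? More generally, how close may $\hat{\boldsymbol\vartheta}$ be to $\tilde{\boldsymbol\vartheta}$?

We answer this question for linear regression, under the conditions on the design, scores and density given in Section 2. Assumption (B) keeps the two estimators a distance of order $n^{-1/2}$ apart. We show that any distance of larger order than $n^{-2}$ suffices, and that this order is sharp.

### 1.4. Earlier work on short steps

Four lines of work bear on the question.

(a) The slope estimators of Lehmann [14] and Antille [1] use steps of order $n^{-1/2}$; see also Jurečková and Sen [11].

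(b) Second-order linearity of Wilcoxon statistics (Jurečková [10]; Omelka [16]) describes the remainder at order $n^{-1/2}$. Tu et al. [18] obtain a Bahadur remainder of order $n^{-1}\log^{3/2}n$ for R-estimators of fixed dimension with Lipschitz scores, a class that excludes normal scores. These results do not resolve steps much shorter than $n^{-1}$.

(c) The density at a quantile can be estimated consistently from a spacing that covers a growing number of observations (Bloch and Gastwirth [2]). Our condition has the same interpretation, with exchanges of ranks in place of observations.

(d) The smallest interpoint distances in a sample have Poisson limits at the scale $n^{-2}$ (Silverman and Brown [17]). Knight [12] uses Poisson limits to study the basic solution of a regression quantile problem.

At a fixed parameter value, the counting heuristic behind (c) and (d) suggests the scale $n^{-2}$. The difficulty is that $\tilde{\boldsymbol\vartheta}$ is selected by the very jumps that are being counted. Moreover, when $\varphi'$ is unbounded, some jumps are far larger than the typical one. We show that the R-estimator nevertheless falls at a typical point of the step function. The proof uses a bound on the characteristic function of a rank statistic up to frequencies of order $n^{3/2}$. Bounds of this kind go back to van Zwet [19]; we prove the conditional, multivariate version that we need.

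## 2. Consistent estimation without Assumption (B)

Let $Y_i=\mathbf x_i'\boldsymbol\vartheta_0+e_i$, $i=1,\dots,n$, where $\boldsymbol\vartheta_0\in\mathbb R^k$ and the $e_i$ are i.i.d. with density $g$. An intercept is absorbed in $g$. The regressors are nonrandom and may depend on $n$.

**Assumption (X)** The dimension $k$ is fixed, $\sum_i\mathbf x_i=\mathbf 0$, $n^{-1}\sum_i\mathbf x_i\mathbf x_i'=\mathbf I_k$, and $\|\mathbf x_i\|\le K$ for some constant $K$.

**Assumption (S)** The score function $\varphi$ is locally absolutely continuous on $(0,1)$, and $0\le\varphi'(u)\le C/(u(1-u))$ almost everywhere. On some interval, $\varphi'$ is bounded away from zero.

**Assumption (G)** The density $g$ is positive and differentiable, and $\psi:=-g'/g$ is Lipschitz, with constant $L$.

The first two identities in (X) are a standardization. Assumption (S) covers the Wilcoxon, normal and log-rank scores and their Winsorized versions. Assumption (G) covers the Gaussian, logistic, Student and Cauchy densities. Under (S) and (G), $0<\mathcal J(g)<\infty$.

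Let $R_i(\boldsymbol\vartheta)$ be the rank of $Y_i-\mathbf x_i'\boldsymbol\vartheta$, with ties broken by index, and put $a(j):=\varphi(j/(n+1))$. The rank statistic and Jaeckel's [8] dispersion are

$$\mathbf S^{(n)}(\boldsymbol\vartheta):=n^{-1/2}\sum_i\mathbf x_i\,a(R_i(\boldsymbol\vartheta)),\qquad D^{(n)}(\boldsymbol\vartheta):=\sum_i a(R_i(\boldsymbol\vartheta))(Y_i-\mathbf x_i'\boldsymbol\vartheta).$$

The dispersion is convex, piecewise linear and bounded below. The R-estimator $\tilde{\boldsymbol\vartheta}$ is any measurable choice of a minimizer.

We study the undiscretized estimator that [3] recommends for practice. Under (X) it is $\mathcal J^{(n)}:=1/\lambda^{(n)}$, where

$$\boldsymbol\vartheta_\lambda:=\hat{\boldsymbol\vartheta}+n^{-1/2}\lambda\,\mathbf S^{(n)}(\hat{\boldsymbol\vartheta}),\qquad \lambda^{(n)}:=\inf\{\lambda>0:\ \mathbf S^{(n)\prime}(\boldsymbol\vartheta_\lambda)\,\mathbf S^{(n)}(\hat{\boldsymbol\vartheta})<0\}, \tag{2.1}$$

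and $\inf\emptyset=\infty$. Our main result is a linearity property centred at the R-estimator. All proofs are in the appendices.

**Proposition 2.1.** *Let Assumptions (X), (S) and (G) hold. Then $\tilde{\boldsymbol\vartheta}$ is root-$n$ consistent, and the set of minimizers of $D^{(n)}$ has diameter $O_{\rm P}(n^{-2})$. For all $M,\varepsilon>0$,*

$$\sup_{\|\boldsymbol\vartheta-\boldsymbol\vartheta_0\|\le Mn^{-1/2}}\Big(\big\|\mathbf S^{(n)}(\boldsymbol\vartheta)+n^{1/2}\mathcal J(g)(\boldsymbol\vartheta-\tilde{\boldsymbol\vartheta})\big\|-\varepsilon n^{1/2}\|\boldsymbol\vartheta-\tilde{\boldsymbol\vartheta}\|\Big)_+=O_{\rm P}(n^{-3/2}). \tag{2.2}$$

This allows Assumption (B) to be weakened by a factor of almost $n^{3/2}$.

**Assumption (B′)** The estimator $\hat{\boldsymbol\vartheta}$ is root-$n$ consistent, and $n^{3/2}\|\mathbf S^{(n)}(\hat{\boldsymbol\vartheta})\|\to\infty$ in probability.

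By (2.2) with $\varepsilon=\mathcal J(g)/2$, a root-$n$ consistent estimator satisfies (B′) if and only if $n^2\|\hat{\boldsymbol\vartheta}-\tilde{\boldsymbol\vartheta}\|\to\infty$ in probability. Heuristically, a step of length $\delta$ exchanges about $n^2\delta$ pairs of residuals, so (B′) asks that the number of exchanges diverge. No other relation between $\hat{\boldsymbol\vartheta}$ and the data is required.

**Proposition 2.2.** *Let Assumptions (X), (S), (G) and (B′) hold. Then $\mathcal J^{(n)}=\mathcal J(g)+o_{\rm P}(1)$. Moreover, the one-step estimator satisfies $\|\boldsymbol\vartheta_{\lambda^{(n)}}-\tilde{\boldsymbol\vartheta}\|=o_{\rm P}(\|\hat{\boldsymbol\vartheta}-\tilde{\boldsymbol\vartheta}\|)$.*

The threshold is sharp for every design, score and density under consideration.

**Proposition 2.3.** *Let Assumptions (X), (S) and (G) hold. Let $\mathbf v$ be independent of the observations, with a fixed density on $\mathbb R^k$, and take $\hat{\boldsymbol\vartheta}=\tilde{\boldsymbol\vartheta}+n^{-2}\mathbf v$. Then*

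$$\lim_{\gamma\downarrow0}\ \limsup_{n\to\infty}\ {\rm P}\big[\,|\lambda^{(n)}-1/\mathcal J(g)|\le\gamma\,\big]=0 .$$

Since $\|\mathbf v\|$ may exceed any given constant almost surely, no fixed lower bound on $n^2\|\hat{\boldsymbol\vartheta}-\tilde{\boldsymbol\vartheta}\|$ guarantees consistency. Finally, least squares is never too good.

**Proposition 2.4.** *Let Assumptions (X), (S) and (G) hold, and let $g$ have finite variance. Then the least squares estimator $\hat{\boldsymbol\vartheta}=n^{-1}\sum_i\mathbf x_iY_i$ satisfies (B′).*

In particular, $\mathcal J^{(n)}$ is consistent for normal scores, a least squares start and Gaussian errors, where Assumption (B) fails by Hájek's representation of rank statistics [5].

## 3. Conclusion

Under Assumptions (X), (S) and (G), the requirement that the rank statistic stay away from zero can be replaced by the divergence of the observable quantity $n^{3/2}\|\mathbf S^{(n)}(\hat{\boldsymbol\vartheta})\|$.

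Proposition 2.1 also has a computational consequence. On a root-$n$ neighbourhood of $\boldsymbol\vartheta_0$, the map $\boldsymbol\vartheta\mapsto\boldsymbol\vartheta+n^{-1/2}\lambda\mathbf S^{(n)}(\boldsymbol\vartheta)$ multiplies the distance to $\tilde{\boldsymbol\vartheta}$ by at most $|1-\lambda\mathcal J(g)|+\lambda\varepsilon$, up to an additive $O_{\rm P}(n^{-2})$. Under (B′), iterating this map with the constant step $\lambda^{(n)}$ therefore reaches the R-estimator within $O_{\rm P}(n^{-2})$ in $O(\log n)$ iterations, although the objective is piecewise linear.

Some continuity of the scores is needed. For sign scores and $x_i=\pm1$, the statistic takes its values in $n^{-1/2}\mathbb Z$, and (2.2) cannot hold. We have not determined the threshold for such scores, nor treated models other than linear regression. The limit distribution of $\mathcal J^{(n)}$ is also left open.

## Appendix A: Proof of Proposition 2.1

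### A.1. Notation and preliminary bounds

Write $\mathcal J=\mathcal J(g)$ and $\mathbb B_M=\{\mathbf t:\|\mathbf t\|\le M\}$. The letters $C,c$ denote positive constants that do not depend on $n$, and $n$ is taken large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$.

Let $\mathbf e^{\mathbf t}:=(e_i-n^{-1/2}\mathbf x_i'\mathbf t)_{i\le n}$ be the vector of residuals at $\boldsymbol\vartheta_0+n^{-1/2}\mathbf t$. Denote by $R_i(\mathbf t)$, $\mathbf S(\mathbf t)$ and $D(\mathbf t)$ the ranks, statistic and dispersion at that point. Define $\tilde{\mathbf t}$ and $\hat{\mathbf t}$ accordingly. Since $-\mathbf S(\mathbf t)$ is a subgradient of $D$ at $\mathbf t$, every minimizer $\tilde{\mathbf t}$ satisfies

$$(\mathbf t-\tilde{\mathbf t})'\mathbf S(\mathbf t)\le0\quad\text{for all }\mathbf t. \tag{A.1}$$

*The density.* Assumption (G) gives

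$$\log g(x+y)\ge\log g(x)-\psi(x)y-Ly^2/2. \tag{A.2}$$

Exponentiating and integrating in $y$ yields $g\le C\exp(-\psi^2/2L)$. Hence $g$ and $g'$ are bounded, $g$ vanishes at infinity, and an integration by parts shows that ${\rm E}\psi^2(e_1)<\infty$.

The function $q:=g\circ G^{-1}$ extends continuously to $[0,1]$, with $q(0)=q(1)=0$. It satisfies $(q')^2=(\psi\circ G^{-1})^2\le2L\log(C/q)$. For $0<\delta\le1$, the function $\max(q,\delta)$ is therefore Lipschitz with constant $C\sqrt{\log(e/\delta)}$. Taking $\delta=|u-v|$ gives

$$|q(u)-q(v)|\le C\omega(|u-v|),\qquad\omega(\delta):=\delta\sqrt{\log(e/\delta)}. \tag{A.3}$$

*Change of base point.* Let $\mathbf Z_n:=n^{-1/2}\sum_i\mathbf x_i\psi(e_i)=O_{\rm P}(1)$. By (A.2),

$$\prod_i g(e_i)\le\exp\big(\|\mathbf t\|\,\|\mathbf Z_n\|+L\|\mathbf t\|^2/2\big)\prod_i g(e_i^{\mathbf t}).$$

Thus, for every Borel set $\mathcal B\subset\mathbb R^n$ and every $B>0$,

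$${\rm P}[\mathbf e^{\mathbf t}\in\mathcal B,\ \|\mathbf Z_n\|\le B]\le\exp\big(B\|\mathbf t\|+L\|\mathbf t\|^2/2\big)\,{\rm P}[\mathbf e\in\mathcal B]. \tag{A.4}$$

*Spacings.* Let $\pi(j)$ be the index of the $j$th smallest error. The permutation $\pi$ is uniform and independent of the order statistics. We may write $e_{(j)}=G^{-1}(\Gamma_j/\Gamma_{n+1})$, where $\Gamma_j=E_0+\dots+E_{j-1}$ and the $E_j$ are independent standard exponential variables, independent of $\pi$. For $1\le j<n$, put

$$j^*:=\min(j,n-j),\quad s_j:=e_{(j+1)}-e_{(j)},\quad\theta_j:=nq(j/n),\quad\delta_j:=\sqrt{j^*}\log^3n .$$

By the mean value theorem, $s_j=E_j/\Theta_j$ with $\Theta_j=\Gamma_{n+1}q(u_j)$, for some $u_j$ between $\Gamma_j/\Gamma_{n+1}$ and $\Gamma_{j+1}/\Gamma_{n+1}$. W.o.p., for every $m$, the sums of the first $m$ and of the last $m$ exponentials are within $\sqrt m\log^2n$ of $m$. Then $|u_j-j/n|\le C\sqrt{j^*}\,n^{-1}\log^2n$, and (A.3) gives

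$$|\Theta_j-\theta_j|\le\delta_j\quad\text{for all }j,\quad\text{w.o.p.} \tag{A.5}$$

Let $\Delta_j:=a(j+1)-a(j)$. Assumption (S) and (A.3) give $0\le\Delta_j\le C/j^*$ and $\Delta_j\theta_j\le C\sqrt{\log(en/j^*)}$. Therefore, for $1\le m\le n$,

$$\frac1n\sum_{j^*<m}\Delta_j\theta_j\le C\omega(m/n),\qquad\frac1n\sum_j\Delta_j\theta_j\to\mathcal J,\qquad\frac1n\sum_j\Delta_j\delta_j\le Cn^{-1/2}\log^3n. \tag{A.6}$$

The second sum is a Riemann–Stieltjes sum for (1.1), and its tails are controlled by the first bound.

*Extreme ranks.* Summation by parts gives

$$\mathbf S(\mathbf 0)-\mathbf S(\mathbf z)=n^{-1/2}\sum_{j=1}^{n-1}\Delta_j\mathbf T_j(\mathbf z),\qquad\mathbf T_j(\mathbf z):=\sum_i\mathbf x_i\big(1\{R_i(\mathbf z)\le j\}-1\{R_i(\mathbf 0)\le j\}\big).$$

Note that $\mathbf T_j(\mathbf z)=\mathbf 0$ if $s_j>2K\|\mathbf z\|n^{-1/2}$. Define

$$\mathbf F(\mathbf z)=\mathbf F(\mathbf z;\mathbf e):=n^{-1/2}\sum_{j^*\ge n^{1/5}}\Delta_j\mathbf T_j(\mathbf z).$$

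This is the same increment for a Winsorized, still nondecreasing, sequence of scores. It is thus a subgradient of a convex function, and hence a monotone map. Also, $\mathbf F(\mathbf z;\mathbf e^{\mathbf t})=\mathbf F(\mathbf t+\mathbf z)-\mathbf F(\mathbf t)$.

Let $\mathcal E_M$ be the event that $s_j>2KMn^{-1/2}$ whenever $j^*<n^{1/5}$. By (A.5), its complement has probability $O(n^{2/5-1/2}\log^3n)=o(1)$. On $\mathcal E_M$,

$$\mathbf S(\mathbf t)=\mathbf S(\mathbf 0)-\mathbf F(\mathbf t)\quad\text{for all }\mathbf t\in\mathbb B_M. \tag{A.7}$$

Throughout, $\rho:=n^{-3/5}$.

### A.2. Short steps from the true parameter

**Lemma A.1.** *Fix $\varepsilon,c_0>0$. For $n^{-3/2}\le r\le c_0\rho$, consider the event*

$$\sup_{\|\mathbf z\|\le r}\|\mathbf F(\mathbf z)-\mathcal J\mathbf z\|\le\varepsilon r .$$

*(i) For large $n$, uniformly in $r$, it fails with probability at most $C_\varepsilon(n^{3/2}r)^{-1/10}$.*

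*(ii) For $r=c_0\rho$, it holds w.o.p.*

*Proof.* We first reduce the supremum to finitely many points. Let $0<\beta\le1/2$, and suppose that $\|\mathbf F(\mathbf z_1)-\mathcal J\mathbf z_1\|\le\beta^2r$ on a $\beta^2r$-net of $\mathbb B_{2r}$. Given $\mathbf z\in\mathbb B_r$ with $\mathbf y:=\mathbf F(\mathbf z)-\mathcal J\mathbf z\ne\mathbf 0$, choose a net point $\mathbf z_1$ within $\beta^2r$ of $\mathbf z+\beta r\mathbf y/\|\mathbf y\|$. Monotonicity gives

$$0\le(\mathbf F(\mathbf z_1)-\mathbf F(\mathbf z))'(\mathbf z_1-\mathbf z)\le4\mathcal J\beta^2r^2+2\beta^3r^2-\beta r\|\mathbf y\|/2 .$$

Hence $\|\mathbf y\|\le(8\mathcal J+2)\beta r$. The size of the net depends only on $\beta$ and $k$. It therefore suffices to prove both bounds for a single $\mathbf z\in\mathbb B_{2r}$, uniformly in $\mathbf z$, and for arbitrary $\varepsilon$.

Sums below are over $j^*\ge n^{1/5}$. Put

$$b:=4Krn^{-1/2},\qquad\boldsymbol\xi_j:=\mathbf x_{\pi(j+1)}-\mathbf x_{\pi(j)},\qquad y_j:=n^{-1/2}\mathbf z'\boldsymbol\xi_j,\qquad p_j:=b(\theta_j+\delta_j).$$

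Then $|y_j|\le b$, and all the $p_j$ are at most $p:=Cn^{-1/10}$. W.o.p., (A.5) holds and no $\lceil\log n\rceil$ consecutive $E_j$ are all at most $p$. We work on this event.

If $s_j>b$, or if both $s_{j-1}$ and $s_{j+1}$ exceed $b$, only the residuals of ranks $j$ and $j+1$ can cross level $j$. In these cases $\mathbf T_j(\mathbf z)=\boldsymbol\xi_j1\{s_j<y_j\}$ almost surely. Otherwise, all crossings occur within the run of spacings at most $b$ that contains $s_j$, so $\|\mathbf T_j(\mathbf z)\|\le C\log n$. Consequently $\|\mathbf T_j(\mathbf z)-\mathbf X_j\|\le W_j$, where

$$\mathbf X_j:=\boldsymbol\xi_j1\{E_j<\theta_jy_j\},$$

$$W_j:=2K\,1\{|E_j-\theta_jy_j|\le\delta_jb\}+C\log n\;1\{E_j\le p_j,\ \min(E_{j-1},E_{j+1})\le p\}.$$

Set $W:=n^{-1/2}\sum\Delta_jW_j$. By (A.6),

$${\rm E}[W\mid\pi]\le Cr\,n^{-1/10}\log n. \tag{A.8}$$

Next, $|1-e^{-x}-x|\le x^2/2$ for $x\ge0$, so

$$n^{-1/2}\sum\Delta_j{\rm E}[\mathbf X_j\mid\pi]=\boldsymbol\Sigma(\pi)+O(rp),\qquad\boldsymbol\Sigma(\pi):=\frac1n\sum\Delta_j\theta_j\,\boldsymbol\xi_j(\mathbf z'\boldsymbol\xi_j)_+ .$$

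The vector $\boldsymbol\xi_j$ is symmetrically distributed, with covariance matrix $\frac{2n}{n-1}\mathbf I_k$. Hence ${\rm E}\boldsymbol\Sigma(\pi)=(\mathcal J+o(1))\mathbf z$.

Maurey's inequality [15] states that a real function of a uniform permutation, changing by at most $d$ under any transposition, deviates from its mean by more than $y$ with probability at most $2\exp(-cy^2/nd^2)$. It applies to the coordinates of $\boldsymbol\Sigma$ with $d=Cr\sqrt{\log n}/n$. Thus $\|\boldsymbol\Sigma(\pi)-\mathcal J\mathbf z\|\le\varepsilon r$ w.o.p.

It remains to control $W$ and

$$\boldsymbol\Xi:=n^{-1/2}\sum\Delta_j(\mathbf X_j-{\rm E}[\mathbf X_j\mid\pi]).$$

Given $\pi$, the summands of $\boldsymbol\Xi$ are independent. The $j$th is bounded by $Cn^{-1/2}/j^*$, and ${\rm P}[\mathbf X_j\ne\mathbf 0\mid\pi]\le\theta_jb$.

For (i), let $N=n^{3/2}r$ and split $\boldsymbol\Xi$ at $j^*=nN^{-1/2}$. By (A.6), the central part has second moment at most $Cr^2N^{-1/2}$, and the other part has first absolute moment at most $Cr\omega(N^{-1/2})$. Hence ${\rm E}\|\boldsymbol\Xi\|\le CrN^{-1/4}$. Since $N\le c_0n^{9/10}$, (A.8) gives ${\rm E}W\le CrN^{-1/10}$. Markov's inequality proves (i).

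For (ii), the summands of $\boldsymbol\Xi$ are bounded by $Cn^{-7/10}$, and their variances add up to at most $Cn^{-7/10}r$. Bernstein's inequality bounds ${\rm P}[\|\boldsymbol\Xi\|>\varepsilon r]$ by $C\exp(-cn^{1/10})$. Given $\pi$, the summands of $W$ are independent within each residue class of $j$ modulo 3. They are nonnegative and at most $Cn^{-7/10}\log n$. By (A.8) and Bernstein's inequality, ${\rm P}[W>\varepsilon r]\le C\exp(-cn^{1/10}/\log n)$. ∎

### A.3. Longer steps from any point

**Lemma A.2.** *For all $M,\varepsilon>0$, with probability tending to one,*

$$\|\mathbf S(\mathbf t_2)-\mathbf S(\mathbf t_1)+\mathcal J(\mathbf t_2-\mathbf t_1)\|\le\varepsilon(\|\mathbf t_2-\mathbf t_1\|+\rho)\quad\text{for all }\mathbf t_1,\mathbf t_2\in\mathbb B_M .$$

*Proof.* The grid $\rho\mathbb Z^k\cap\mathbb B_{M+1}$ has polynomially many points. Apply Lemma A.1(ii), (A.4) and a union bound, and then let $B\to\infty$. With probability tending to one,

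$$\|\mathbf F(\mathbf t_0+\mathbf z)-\mathbf F(\mathbf t_0)-\mathcal J\mathbf z\|\le\varepsilon\rho/2$$

for all grid points $\mathbf t_0$ and all $\|\mathbf z\|\le(1+\sqrt k)\rho$. Two points of $\mathbb B_M$ at distance at most $\rho$ are both that close to a common grid point. Divide the segment from $\mathbf t_1$ to $\mathbf t_2$ into $\lceil\|\mathbf t_2-\mathbf t_1\|/\rho\rceil$ equal steps, add the increments, and use (A.7). ∎

The vector $\mathbf S(\mathbf 0)$ has mean zero and bounded covariance matrix. By Lemma A.2, for large $M$, we thus have $\mathbf t'\mathbf S(\mathbf t)<0$ on the sphere $\|\mathbf t\|=M$, with probability as close to one as we wish. By (A.1), all minimizers then lie in $\mathbb B_M$. This proves root-$n$ consistency.

If $\mathbf S(\tilde{\mathbf t})\neq\mathbf 0$, apply (A.1) at $\mathbf t=\tilde{\mathbf t}+\rho\,\mathbf S(\tilde{\mathbf t})/\|\mathbf S(\tilde{\mathbf t})\|$. Lemma A.2 with $\varepsilon=1$ then gives $\|\mathbf S(\tilde{\mathbf t})\|\le(\mathcal J+2)\rho$. Hence there is a constant $C_1=C_1(\mathcal J,k)$ such that, with probability tending to one,

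$$\|\mathbf S(\mathbf t_0)\|\le C_1\rho\quad\text{for a point }\mathbf t_0\in\rho\mathbb Z^k\text{ nearest to }\tilde{\mathbf t}. \tag{A.9}$$

### A.4. Anti-concentration

**Lemma A.3.** *Let $\mathcal A\subset\{1,\dots,n\}$ have at most $n^{19/20}$ elements. Conditionally on any value of $(\pi(j))_{j\in\mathcal A}$, the probability that $\mathbf S(\mathbf 0)$ falls in a given cube of side $\sigma\ge n^{-3/2}$ is at most $C\sigma^k$. The constant depends only on $k$, $K$ and $\varphi$.*

*Proof.* Let $\chi$ be the conditional characteristic function of $\mathbf S(\mathbf 0)=n^{-1/2}\sum_ja(j)\mathbf x_{\pi(j)}$. Esseen's inequality [4] bounds the probability of any ball of radius $y$ by $C_ky^k\int_{\|\boldsymbol\tau\|\le1/y}|\chi(\boldsymbol\tau)|\,{\rm d}\boldsymbol\tau$. It therefore suffices to show that

$$|\chi(\boldsymbol\tau)|\le\exp\big(-c\min(\|\boldsymbol\tau\|^2,n)\big)\quad\text{for }0<\|\boldsymbol\tau\|\le cn^{3/2}. \tag{A.10}$$

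Choose a compact subinterval of $(0,1)$ on which $0<c_1\le\varphi'\le c_2$. Let $\mathcal I$ be the set of $j$ such that $j/(n+1)$ lies in it. Let $\ell$ be the largest integer such that

$$\ell\le|\mathcal I|/4\quad\text{and}\quad Kc_2\,\ell\,\|\boldsymbol\tau\|\,n^{-3/2}\le1 .$$

Then $\ell\ge1$ in the range of (A.10). The set $\mathcal I$ contains at least $|\mathcal I|/4$ disjoint pairs $(j,j+\ell)$. We can thus select $m=\lfloor c_3n\rfloor$ of them that avoid $\mathcal A$, with $c_3$ so small that $2m+|\mathcal A|\le n/(8K^2)$.

Given everything except the order of the two labels within each selected pair, these $m$ orders are independent fair signs. Hence

$$|\chi(\boldsymbol\tau)|\le{\rm E}\prod_{\text{pairs}}|\cos\zeta_j|,\qquad\zeta_j:=\tfrac12n^{-1/2}\big(a(j+\ell)-a(j)\big)\,\boldsymbol\tau'(\mathbf x_{\pi(j+\ell)}-\mathbf x_{\pi(j)}),$$

where $|\zeta_j|\le1$ by the choice of $\ell$.

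Let $\mathbf u=\boldsymbol\tau/\|\boldsymbol\tau\|$. Assumption (X) gives $n^{-1}\sum_i(\mathbf u'\mathbf x_i)_+\ge1/(2K)$. So at least $n/(4K^2)$ indices have $\mathbf u'\mathbf x_i\ge1/(4K)$, and likewise for $-\mathbf u$. Reveal the pairs one at a time. Whatever has been revealed, the next pair contains one label of each kind with probability at least $(8K^2)^{-2}$. In that case $|\zeta_j|\ge c\min(\|\boldsymbol\tau\|n^{-1/2},1)$. Since $|\cos y|\le1-y^2/3$ for $|y|\le1$,

$$|\chi(\boldsymbol\tau)|\le\big(1-c\min(\|\boldsymbol\tau\|^2/n,1)\big)^m,$$

which gives (A.10). ∎

### A.5. The R-estimator falls at a typical point

Put $H:=1+C_1/\mathcal J$ and $H_1:=2H\sqrt k$. The cube $\mathcal K:=[-H\rho,H\rho]^k$ has diameter $H_1\rho$. Fix a small $\varepsilon>0$ and a large $N$, and put $r:=Nn^{-3/2}$. In this subsection, $C$ depends on neither $\varepsilon$ nor $N$.

Call a vector $\mathbf e\in\mathbb R^n$ *regular* if

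(a) $\|\mathbf F(\mathbf z;\mathbf e)-\mathcal J\mathbf z\|\le\varepsilon\max(\|\mathbf z\|,r)$ for all $\|\mathbf z\|\le H_1\rho$, and

(b) at most $N^3$ pairs $i<l$ satisfy $|e_i-e_l|\le N^2n^{-2}$.

Call a point $\mathbf t$ regular if $\mathbf e^{\mathbf t}$ is regular.

Apply Lemma A.1(i), with $\varepsilon/2$, at the scales $r,2r,4r,\dots$ up to $2H_1\rho$. This shows that (a) fails with probability at most $C_\varepsilon N^{-1/10}$. Since $g$ is bounded, Markov's inequality shows that (b) fails with probability at most $C/N$. By (A.4) with $B=1/\rho$, uniformly in $\mathbf z\in\mathcal K$,

$${\rm P}[\mathbf z\text{ is not regular}]\le C_\varepsilon N^{-1/10}+o(1). \tag{A.11}$$

Let $\mathcal Z$ be the set of regular points of $r\mathbb Z^k\cap\mathcal K$. Let $\mathcal B$ be the set of error vectors for which

$$\|\mathbf S(\mathbf 0)\|\le C_1\rho\quad\text{and}\quad\|\mathbf S(\mathbf 0)-\mathbf F(\mathbf z)\|_\infty>\mathcal Jr\ \text{ for all }\mathbf z\in\mathcal Z .$$

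**Lemma A.4.** ${\rm P}[\mathbf e\in\mathcal B]\le C\rho^k\big(\varepsilon+C_\varepsilon N^{-1/10}+o(1)\big)$.

*Proof.* We first show that the images of the regular points nearly fill $\mathcal K$. Put $\mathbf y(\mathbf z):=\mathbf F(\mathbf z)/\mathcal J$ and $\kappa:=\varepsilon\sqrt k/\mathcal J$, where $\varepsilon$ is small enough that $\kappa<1/2$. For distinct $\mathbf z_1,\mathbf z_2\in\mathcal Z$, property (a) at $\mathbf z_1$ gives

$$\|\mathbf y(\mathbf z_2)-\mathbf y(\mathbf z_1)\|_\infty\ge(1-\kappa)\|\mathbf z_2-\mathbf z_1\|_\infty\ge(1-\kappa)r .$$

Applied to the increment $-\mathbf z_1$, it also gives $\|\mathbf y(\mathbf z_1)-\mathbf z_1\|\le\kappa H\rho$. Since $r=o(\rho)$, the open cubes of side $(1-\kappa)r$ centred at the points $\mathbf y(\mathbf z)$, $\mathbf z\in\mathcal Z$, are disjoint and contained in $(1+2\kappa)\mathcal K$.

Let $\mathcal U$ be the part of $(1+2\kappa)\mathcal K$ that these cubes leave uncovered. The set $r\mathbb Z^k\cap\mathcal K$ has $(1+o(1))(2H\rho/r)^k$ points. By (A.11),

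$${\rm E}\,{\rm vol}(\mathcal U)=(1+2\kappa)^k(2H\rho)^k-(1-\kappa)^kr^k\,{\rm E}|\mathcal Z|\le C\rho^k\big(\varepsilon+C_\varepsilon N^{-1/10}+o(1)\big). \tag{A.12}$$

Next we show that $\mathcal U$ involves few labels. Let $\mathcal A$ be the set of ranks adjacent to a spacing $s_j\le(4KH_1+1)\rho n^{-1/2}$. Let $\mathcal F$ be the $\sigma$-field generated by the order statistics and $(\pi(j))_{j\in\mathcal A}$.

For $\|\mathbf z\|\le2H_1\rho$, residuals whose initial ranks are outside $\mathcal A$ keep their ranks. For $\mathbf z\in\mathcal K$, they also belong to no pair counted in (b). Therefore $\mathbf F$ on $\mathbb B_{2H_1\rho}$, the set $\mathcal Z$ and the set $\mathcal U$ are all $\mathcal F$-measurable.

On the event (A.5), each spacing that defines $\mathcal A$ has $E_j\le Cn^{-1/10}$. A binomial tail bound then gives $|\mathcal A|\le n^{19/20}$ w.o.p. Since $\mathcal A$ depends only on the order statistics, Lemma A.3 applies conditionally on $\mathcal F$ whenever this bound holds.

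If $\mathbf e\in\mathcal B$, the cube of side $r$ centred at $\mathbf S(\mathbf 0)/\mathcal J$ is contained in $\mathcal U$. Hence, when $|\mathcal A|\le n^{19/20}$,

$${\rm P}[\mathbf e\in\mathcal B\mid\mathcal F]\le r^{-k}\int_{\mathcal U}{\rm P}\big[\|\mathbf S(\mathbf 0)/\mathcal J-\mathbf y\|_\infty\le r/2\ \big|\ \mathcal F\big]\,{\rm d}\mathbf y\le C\,{\rm vol}(\mathcal U).$$

Taking expectations and using (A.12) completes the proof. ∎

We can now prove Proposition 2.1. Let $\eta>0$. Choose $M$ and $B$ so large that, for large $n$, with probability at least $1-\eta/3$, all minimizers lie in $\mathbb B_M$ and $\|\mathbf Z_n\|\le B$.

The grid $\rho\mathbb Z^k\cap\mathbb B_{M+1}$ has $O(\rho^{-k})$ points. By (A.4) and Lemma A.4, the probability that $\|\mathbf Z_n\|\le B$ and that $\mathbf e^{\mathbf t_0}\in\mathcal B$ for some grid point $\mathbf t_0$ is at most

$$C_{M,B}\big(\varepsilon+C_\varepsilon N^{-1/10}+o(1)\big).$$

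This is below $\eta/3$ if we take first $\varepsilon$ small enough, then $N$ large enough, and then $n$ large. We also require $\varepsilon\le\min(1,\mathcal J/4)$.

Thus, with probability at least $1-\eta$, the grid point $\mathbf t_0$ of (A.9) satisfies $\mathbf e^{\mathbf t_0}\notin\mathcal B$, while (A.7) and the bound of Lemma A.2 hold on $\mathbb B_{M+1}$. By the definition of $\mathcal B$, there is then a regular point $\mathbf t^*\in\mathbf t_0+\mathcal K$ with $\|\mathbf S(\mathbf t^*)\|_\infty\le\mathcal Jr$.

Use property (a) when $\|\mathbf t-\mathbf t^*\|\le H_1\rho$, and Lemma A.2 otherwise. This gives

$$\|\mathbf S(\mathbf t)+\mathcal J(\mathbf t-\mathbf t^*)\|\le2\varepsilon\|\mathbf t-\mathbf t^*\|+Cr\quad\text{for all }\mathbf t\in\mathbb B_{M+1}. \tag{A.13}$$

For any minimizer $\tilde{\mathbf t}$, apply (A.1) and (A.13) at $\mathbf t=(\mathbf t^*+\tilde{\mathbf t})/2$. We obtain $(\mathcal J/2-\varepsilon)\|\tilde{\mathbf t}-\mathbf t^*\|\le Cr$, and hence

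$$\|\tilde{\mathbf t}-\mathbf t^*\|\le CNn^{-3/2}. \tag{A.14}$$

This proves the assertion on the diameter. It also allows $\mathbf t^*$ to be replaced by $\tilde{\mathbf t}$ in (A.13). Since $M$ can be taken arbitrarily large and $\varepsilon$ arbitrarily small, (2.2) follows. ∎

## Appendix B: Proofs of Propositions 2.2–2.4

*Proof of Proposition 2.2.* Put $\mathbf w:=\hat{\mathbf t}-\tilde{\mathbf t}$ and $\mathbf h:=\mathbf S(\hat{\mathbf t})$. Under (B′), $n^{-3/2}=o_{\rm P}(\|\mathbf w\|)$. Since $\varepsilon$ in (2.2) is arbitrary, $\mathbf h=-\mathcal J\mathbf w+o_{\rm P}(\|\mathbf w\|)$. For each fixed $\lambda>0$, a second application of (2.2) gives

$$\mathbf S(\hat{\mathbf t}+\lambda\mathbf h)=-\mathcal J(\mathbf w+\lambda\mathbf h)+o_{\rm P}(\|\mathbf w\|)=(1-\lambda\mathcal J)\mathbf h+o_{\rm P}(\|\mathbf h\|).$$

The function $\lambda\mapsto\mathbf h'\mathbf S(\hat{\mathbf t}+\lambda\mathbf h)$ is nonincreasing. Evaluating it on either side of $1/\mathcal J$ shows that $\lambda^{(n)}\to1/\mathcal J$ in probability. Finally, $\mathbf w+\lambda^{(n)}\mathbf h=o_{\rm P}(\|\mathbf w\|)$. ∎

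*Proof of Proposition 2.3.* Here $\hat{\mathbf t}=\tilde{\mathbf t}+n^{-3/2}\mathbf v$. Fix $\eta>0$ and choose $V$ with ${\rm P}[\|\mathbf v\|>V]\le\eta$. Let $\mathcal D$ be the ball of radius $Vn^{-3/2}$ centred at $\tilde{\mathbf t}$. We work on the event of probability at least $1-\eta$ constructed in Section A.5, with $N$ large.

By (A.14), two residuals that are tied somewhere in $\mathcal D$ differ at $\mathbf t^*$ by at most $2K(CN+V)n^{-2}\le N^2n^{-2}$. By property (b), at most $N^3$ tie hyperplanes meet $\mathcal D$. Up to a null set, they divide $\mathcal D$ into at most $2^{N^3}$ convex cells. On each cell, $\mathbf S$ equals a constant $\mathbf h$. By (A.13) and (A.14), $\|\mathbf h\|\le C_2n^{-3/2}$, where $C_2$ depends on $N$ and $V$.

Write $\lambda(\mathbf t)$ for the value of (2.1) when the search starts at $\mathbf t$. If $\mathbf h=\mathbf 0$, then $\lambda(\mathbf t)=\infty$ on the cell. Otherwise, if $\mathbf t$ and $\mathbf t+y\mathbf h$ lie in the cell, both searches follow the same line and stop at the same point. Thus $\lambda(\mathbf t+y\mathbf h)=\lambda(\mathbf t)-y$.

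Within a cell, the set $\{\mathbf t:|\lambda(\mathbf t)-1/\mathcal J|\le\gamma\}$ therefore meets each line parallel to $\mathbf h$ in length at most $2\gamma\|\mathbf h\|$. By Fubini's theorem, the corresponding set of $\mathbf v\in\mathbb B_V$ has Lebesgue measure at most $2^{N^3}\cdot2\gamma C_2(2V)^{k-1}$. Since $\mathbf v$ has a fixed density and is independent of the data, this set has conditional probability at most $\eta$ for small $\gamma$. The probability in the statement is then at most $3\eta$ for large $n$. ∎

*Proof of Proposition 2.4.* The vector $\hat{\mathbf t}=n^{-1/2}\sum_i\mathbf x_ie_i$ is $O_{\rm P}(1)$. Fix $M$ and $N$. Let $\mathcal C$ be the event that $\mathcal E_M$ holds and that all minimizers of $D$ lie in $\mathbb B_M$ and within $Nn^{-3/2}$ of $\hat{\mathbf t}$. By Proposition 2.1, it suffices to show that ${\rm P}[\mathcal C]\to0$.

At least $3n/(4K^2)$ indices satisfy $\|\mathbf x_i\|\ge1/2$. With probability tending to one, one such index $i$ has $G(e_i)>1-n^{-1/2}$ and an initial rank $j$ with $n-j+1<n^{1/5}$.

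Fix such $i$ and $j$, and fix all the errors other than $e_i$. Suppose that two values $y_1,y_2$ of $e_i$ both have rank $j$ and both produce the event $\mathcal C$. Because of $\mathcal E_M$, the $i$th residual keeps rank $j$ throughout $\mathbb B_M$ in both configurations. The two dispersions therefore differ by a constant on $\mathbb B_M$, and they have the same minimizers.

The two least squares estimates are consequently within $2Nn^{-3/2}$ of each other. They differ by $n^{-1/2}\mathbf x_i(y_1-y_2)$, so $|y_1-y_2|\le4N/n$.

By (A.3), $g\le C\omega(n^{-1/2})$ wherever $G>1-n^{-1/2}$. Summing over $i$ and $j$ gives

$${\rm P}[\mathcal C]\le o(1)+n\cdot n^{1/5}\cdot\frac{4N}{n}\cdot C\omega(n^{-1/2})\longrightarrow0 .\qquad∎$$
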